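# A sharp white-noise threshold for counting periods from a persistence diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reparametrised periodic function is sampled $n$ times in Gaussian white noise of level $\sigma$. We ask when the number of periods can be recovered from the persistence diagram of the unsmoothed samples. The reparametrisation is only assumed to be $L$-Lipschitz, where $L$ grows faster than every power of $\log n$ and $L\le n/\log^4 n$. For the non-degenerate, $\delta$-separated functions of Bonis, Chazal, Michel and Reise, the threshold is
$$\sigma^*=\frac{\delta}{2\big(\sqrt{2\log n}-\sqrt{2\log (n/L)}\big)}.$$
Below it, a recentred version of their estimator is consistent. Above it, signals with different numbers of periods can produce diagrams whose laws merge in total variation, so no function of the diagram succeeds for all reparametrisations. For fixed $L\ge5$, consistent counting is possible if and only if $\sigma=o(\sqrt{\log n})$. The previous guarantee required $\sigma=O(1/\sqrt{\log n})$.

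## 1 Introduction

We study the sampled version of the model of Bonis et al. (2022),
$$S_m=f(\gamma(m/n))+\sigma W_m,\qquad m=0,\dots,n-1, \tag{1}$$
where the $W_m$ are independent standard Gaussian variables. The function $f$ is continuous and one-periodic, with finitely many local extrema per period. The map $\gamma$ belongs to the set $\Gamma_N(L)$ of increasing $L$-Lipschitz bijections $[0,1]\to[0,N]$, for an unknown integer $N\ge1$. Both $\sigma$ and $L$ may depend on $n$.

We read the samples cyclically and denote by $D(S)$ their sublevel-set persistence diagram in dimension zero, the oldest component dying at the maximum. The diagram $D(f)$ of one period is defined in the same way. Let $\mathcal F_\delta$ be the class of functions satisfying the two hypotheses of Bonis et al.:

- the multiplicities in $D(f)$ have greatest common divisor one;
- the distinct points of $D(f)$ are at $\ell_\infty$-distance at least $\delta$ from each other and from the diagonal.

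An estimator $\hat N$ is *consistent* on a class if, for each $f$ in the class, $P(\hat N=N)\to1$ uniformly in $N$ and $\gamma\in\Gamma_N(L)$. It may depend on $n,L,\sigma$ and the class.

**Problem 1.** For which $\sigma$ is some function of $D(S)$ consistent on $\mathcal F_\delta$?

### 1.1 Related literature

Bonis et al. (2022) show that $D(f\circ\gamma)=N\,D(f)$, and recover $N$ as a greatest common divisor when the noise is uniformly smaller than $\delta/6$. Their Appendix C applies this to (1), which requires $\sigma\le(1+o(1))\,\delta/(6\sqrt{2\log n})$. Later work constructs signatures of such signals (Reise et al., 2023) and treats multivariate series (Schindler et al., 2025).

The closest lower bound we know is that of Bauer et al. (2017, Theorem 7). They show that thresholding persistence values cannot consistently detect a bump of height $o(\sigma/\sqrt{\log n})$. This excludes one family of procedures, but the diagram has of order $n$ points, and another procedure might use their joint law. The minimax bounds of Bubenik et al. (2009) and Henneuse (2024) concern estimators which see the whole signal. For pure noise, Myers et al. (2020) derive cutoffs, and Thomas (2024) obtains the limiting density of the diagram, which reappears below as $m_a$.

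Several of our tools come from elsewhere. Interval crossings and the skeleton of Section 5 are standard in rainflow counting, and the filter of Section 3 is the play operator (see Brokate and Sprekels, 1996). Proposition 5 is a probabilistic counterpart of the product formula of Curry (2018) for functions with a given diagram. Hiding a contribution in an unordered random background is the "privacy blanket" idea of Balle et al. (2019).

### 1.2 Practical motivation

In magnetic odometry, $\gamma$ counts the turns of a wheel. The class $\Gamma_N(L)$ says that the vehicle has a top speed but may stop. A turn at top speed receives $n/L$ samples, while a stop can receive nearly $n$. Noise therefore inflates an extremum by an amount between roughly $\sigma\sqrt{2\log(n/L)}$ and $\sigma\sqrt{2\log n}$. The centre of this range can be subtracted. What remains is its half-width,
$$\epsilon_n=\frac\sigma2\Big(\sqrt{2\log n}-\sqrt{2\log(n/L)}\Big).$$

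### 1.3 Contributions

Our main result assumes
$$\frac{\log L}{\log\log n}\to\infty,\qquad L\le \frac{n}{\log^4n}. \tag{H}$$
Let $D^+(S)$ be $D(S)$ together with a point $(y,y)$ for each sample value $y$ which is not a local extremum. It records the diagram and the unordered list of all samples.

**Theorem 1.** *Assume (H) and fix $\delta>0$.*

*(a) If $\limsup\epsilon_n<\delta/4$, some function of $D(S)$ is consistent on $\mathcal F_\delta$.*

*(b) If $\liminf\epsilon_n>\delta/4$, then for every $k\ge2$ there are $f_1,\dots,f_k\in\mathcal F_\delta$ and distinct $N_1,\dots,N_k$ such that every estimator based on $D^+(S)$ satisfies*
$$\min_i\ \inf_{\gamma\in\Gamma_{N_i}(L)}P_{f_i,\gamma}(\hat N=N_i)\le \frac1k+o(1).$$

*(c) If $f$ is known and has one pair of extrema per period, both statements hold for the class $\{f\}$, with $(\max f-\min f)/4$ in place of $\delta/4$. This lower bound holds for every $f$.*

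For $L=n^\alpha$, the threshold exceeds the previous guarantee by the factor $3/(1-\sqrt{1-\alpha})$. For $L=n^{o(1)}$, the factor is asymptotic to $6\log n/\log L$. Part (b) shows that no further constant factor can be gained.

**Theorem 2.** *Fix $L\ge5$ and $\delta>0$. Some function of $D(S)$ is consistent on $\mathcal F_\delta$ if and only if $\sigma=o(\sqrt{\log n})$.*

Both lower bounds concern the diagram of the raw samples. They use reparametrisations which nearly stop, with no bound on the acceleration.

Section 2 gives the combinatorial background, and Section 3 proves the upper bounds of Theorem 1. Section 4 describes the diagram produced during a stop, which Section 5 uses to prove the lower bounds. Theorem 2 is proved in Section 6.

## 2 Topological descriptors of sampled signals

We call a finite real sequence a *word* and its entries *letters*. Diagrams are counting measures on $\mathbb H=\{(b,d):b\le d\}$. For $\beta=(b,d)$, set $\beta^\uparrow=\{(b',d'):b'<b,\ d'>d\}$.

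A letter is *low* if it is less than $b$, and *high* if it is greater than $d$. A *crossing* of $\beta$ is a factor with one low end, one high end, and all other letters in $[b,d]$. Let $\chi_w(\beta)$ be the number of crossings in $w$. For a cyclic word,
$$\chi_w(\beta)=2D(w)(\beta^\uparrow). \tag{2}$$
Indeed, both sides vanish if no letter is high. Otherwise, both count twice the components of $\{w\le d\}$ which contain a low letter. In particular, $\chi_w$ determines $D(w)$.

A *run* is a linear word whose end letters are its minimum and its maximum, in either order. Its *inner diagram* $X(w)$ is the diagram $D^+$ of its cyclic closure, with the point $(\min w,\max w)$ removed.

**Lemma 3.** *Let $w$ be a run, and suppose that all letters involved are distinct.*

*(i) If $\min w<b\le d<\max w$, then $\chi_w(\beta)=1+2X(w)(\beta^\uparrow)$. If $w$ is a factor of a cyclic word, deleting its interior subtracts $X(w)$ from $D^+$.*

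*(ii) Letters $b<d$ form a point of $X(w)$ if and only if they lie in the same crossing of $(b,d)$, with $d$ nearer to the low end. A letter $y$ gives the point $(y,y)$ if and only if it lies in a crossing of $(y,y)$.*

*(iii) Inserting or deleting letters of $[b,d]$ inside a crossing of $(b,d)$ does not change the points of $X(w)$ with second coordinate greater than $d$.*

*Proof.* (i) The closing edge is one crossing, so the formula follows from (2). Deleting the interior therefore removes $2X(w)(\beta^\uparrow)$ crossings. For the other $\beta$, the run has no high letter or no low letter, and the deletion removes no crossing. This determines the change off the diagonal. The diagonal points are the remaining letters.

(ii) For end letters, neither condition holds. Otherwise, erase the letters with values in $(b,d)$. By (i), twice the multiplicity of $(b,d)$ is the mixed difference of the crossing count with respect to keeping $b$ as a low letter and keeping $d$ as a high letter. If $b$ and $d$ are not adjacent, their effects add, and the difference is zero. For a factor $x\,d\,b\,x'$, read in either direction, the difference is $2$ if $x$ is low and $x'$ is high, and $0$ in the other three cases. The last claim restates that $y$ is not a local extremum.

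(iii) Consider $(b',d')$ with $d'\ge d$. The modified letters are never high for it. If one of them is low, so is the low end of the crossing, and no high letter separates them. Hence $\chi_w(b',d')$ is unchanged. The letters greater than $d$ are unchanged too. ∎

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the Gaussian density, distribution function and tail, and recall that
$$\varphi(x)\le(1+|x|)\min(\Phi(x),\bar\Phi(x)). \tag{3}$$
Set $u_x=\sqrt{2\log(nL^{-x})}$, so that $2\epsilon_n=\sigma(u_0-u_1)$. If $-1\le x<y\le2$ and $L^y\le n$, then
$$\sigma(u_x-u_y)\le7\epsilon_n\sqrt{y-x}. \tag{4}$$
This follows from $u_x^2-u_y^2=2(y-x)\log L$, from $u_x^2\ge(y-x)u_0^2/3$, and from $u_0-u_1\ge(\log L)/u_0$.

## 3 Estimation of $N$ below the threshold

Define $z(t)$ by $\bar\Phi(z(t))=1/t$, and let $c=\frac\sigma2(z(n)+z(n/L))$. The *recentred diagram* is
$$D_c(S)=\{(b+c,\,d-c):(b,d)\in D(S),\ d-b>2c\}.$$

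**Proposition 4.** *Fix $f$. Suppose that $L\to\infty$, that $L\le n/\log^4n$, and that $\epsilon_n$ is bounded. With probability tending to one, uniformly in $N$ and $\gamma$, the bottleneck distance satisfies*
$$d_B\big(D_c(S),N\,D(f)\big)\le\epsilon_n+o(1).$$

*Proof.* Start at the maximum of $S$ with the value $\max S-c$, and define recursively
$$\tilde S_m=\operatorname{median}(S_m-c,\ \tilde S_{m-1},\ S_m+c).$$
By induction $\tilde S\le\max S-c$, so the recursion returns to its initial value after one turn.

If $S_m>d+c$, then $\tilde S_m>d$. Conversely, if $\tilde S_{m-1}\le d<\tilde S_m$, then $S_m>d+c$. The symmetric statements hold for low letters. Thus $\chi_{\tilde S}(b,d)=\chi_S(b-c,d+c)$, and $D(\tilde S)=D_c(S)$.

Let $v^+=z(n\log^3L)$ and $v^-=z(n/(L\log^3L))$. The derivative of $z(e^x)$ is asymptotic to $(2x)^{-1/2}$. Hence differences of $z$ at large arguments are asymptotic to those of $\sqrt{2\log(\cdot)}$, and (4) gives
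$$\sigma v^\pm=c\pm\epsilon_n+o(1).$$

Divide the indices into blocks of between $h$ and $2h$ consecutive samples, where $h=\lceil n/(L\log L)\rceil$. Outside an event of probability at most $2/\log^3L+2L(\log L)e^{-\log^2L}$, we have $\max|W_m|\le v^+$, and every block contains a noise value above $v^-$ and one below $-v^-$.

Write $\bar S_m=f(\gamma(m/n))$. Given $m$, choose $j$ in the preceding block with $W_j\ge v^-$. Then $\tilde S_j\ge\bar S_j+\sigma v^--c$, and at each later step
$$\tilde S_i\ge\min(\tilde S_{i-1},\ \bar S_i-\sigma v^++c).$$
The phase varies by $O(1/\log L)$ over two blocks, so $\tilde S_m\ge\bar S_m-\epsilon_n-o(1)$. The upper bound is symmetric. We conclude by stability (Cohen-Steiner et al., 2007) and the identity $D(f\circ\gamma)=N\,D(f)$. ∎

*Proof of the upper bounds in Theorem 1.* Suppose that the distance in Proposition 4 is less than $\delta/4$. Discard the points of $D_c(S)$ within $\delta/2$ of the diagonal. The others form one cluster for each distinct point of $D(f)$. These clusters have diameter less than $\delta/2$ and are more than $\delta/2$ apart. Single linkage at scale $\delta/2$ finds them, and the greatest common divisor of their sizes is $N$. This is the clustering estimator of Bonis et al., applied to $D_c(S)$.

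For (c), count the points of $D_c(S)$ further than $(\max f-\min f)/4$ from the diagonal. ∎

## 4 The persistence diagram of a stop

Equip $\mathbb H$ with area measure plus the measure $dy$ on the diagonal. Let $Z$ be a point process on $\mathbb H$, possibly with labels from a finite set. Assume that its expected size is finite and its second coordinates are distinct. Let $Z_{>d}$ be the part with second coordinate greater than $d$.

We call a random field $\Lambda\ge0$ an *intensity* of $Z$ if, for all measurable $h\ge0$,
$$E\sum_{\beta\in Z}h(\beta,Z_{>d})=\int E[\Lambda(\beta)\,h(\beta,Z_{>d})]\,d\beta .$$
Then $\hat\Lambda(\beta)=E[\Lambda(\beta)\mid Z_{>d}]$ is the usual conditional intensity, with $-d$ as time. We use two standard facts (Daley and Vere-Jones, Chapters 7 and 14). The first is the martingale identity
$$E\Big(Z(A)-\int_A\hat\Lambda\Big)^2=E\,Z(A). \tag{5}$$
The second is that the likelihood of $Z$ equals $\prod_{\beta\in Z}\hat\Lambda(\beta)\exp(-\int\hat\Lambda)$.

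Let $Y$ be another process, with conditional intensity $\lambda(\beta,Y_{>d})$. The likelihood formula, the inequality $x\log(x/y)-x+y\le(x-y)^2/y$ and Jensen's inequality give
$$\mathrm{KL}(Z\,\|\,Y)\le\int E\,\frac{(\Lambda(\beta)-\lambda(\beta,Z_{>d}))^2}{\lambda(\beta,Z_{>d})}\,d\beta, \tag{6}$$
with $0/0=0$.

For a level $a$ and $\beta=(b,d)$, put $p=\Phi(b-a)$, $q=\bar\Phi(d-a)$, and
$$C_a=\frac{2pq}{p+q},\qquad
\nu_a^\kappa=\begin{cases}\dfrac{\varphi(b-a)\varphi(d-a)}{(\kappa+p+q)^2}&b<d,\\[2ex]\dfrac{\varphi(d-a)}{\kappa+1}&b=d,\end{cases}\qquad m_a=C_a\nu_a^0 .$$
Integrating in the variables $p,q$ gives
$$2\int_{\beta^\uparrow}m_a=C_a(\beta). \tag{7}$$

A *stop at level $a$* is a word of independent $\mathcal N(a,1)$ letters whose length equals $j\ge0$ with probability $\kappa(1+\kappa)^{-j-1}$. Its *core* is the run joining its minimum $b_0$ and its maximum $d_0$. Set $p_0=\Phi(b_0-a)$ and $q_0=\bar\Phi(d_0-a)$.

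The inner diagram of the core is a pure birth process: each point produces points nested inside it, at an explicit rate.

**Proposition 5.** *Condition on the word obtained by deleting the interior of the core. The inner diagram $Y$ of the core has conditional intensity*
$$\chi(\beta)\,\nu_a^\kappa(\beta)\,\mathbf 1_{b_0<b\le d<d_0},\qquad \chi(\beta)=1+2Y(\beta^\uparrow).$$
*For such $\beta$, we have $P(Y(\beta^\uparrow)=j)=(1-\varrho)\varrho^j$, where $1-\varrho\le2(\kappa+p_0+q_0)/C_a(\beta)$.*

*Proof.* The interior has law proportional to $\prod_i\theta(dy_i)$ on words of any length, where $\theta(dy)=(1+\kappa)^{-1}\varphi(y-a)\,dy$ on $(b_0,d_0)$. The total weight of the words with letters in $[b,d]$ is $(1+\kappa)/(\kappa+p+q)$.

By Lemma 3(ii), a point $(b,d)$ with $b<d$ corresponds to a factor
$$\text{low}\ \ v_1\ d\ v_2\ b\ v_3\ \ \text{high},$$
or to its reverse, where the $v_i$ are words in $[b,d]$. Deleting $d\,v_2\,b\,v_3$ leaves a word with a marked crossing. The operation is invertible given $v_2$ and $v_3$, and it preserves $Y_{>d}$ by Lemma 3(iii). Summing the deleted weight over $v_2,v_3$ gives $\nu_a^\kappa(b,d)\,db\,dd$. For a diagonal point, we delete one letter, of weight $\theta(dy)$. This proves the first claim.

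Each further pair of crossings adds one maximal block of high letters and one of low letters, ignoring letters in $[b,d]$. It multiplies the total weight by
$$\varrho=\frac{p-p_0}{\kappa+p+q_0}\cdot\frac{q-q_0}{\kappa+q+p_0}.$$
Hence $1-\varrho\le(\kappa+p_0+q_0)(1/p+1/q)$. ∎

## 5 Estimation of $N$ above the threshold

The lower bounds follow from a general statement: excursions of height less than $2\epsilon_n$ can be made invisible.

**Theorem 6.** *Fix pairs $(f_i,N_i)_{i\le k}$ and $r>0$. Suppose that each $f_i|_{[0,N_i]}$ is cut into consecutive arcs $P_0,E_1,P_1,\dots,E_\ell,P_\ell$, such that:*

1. *up to increasing reparametrisation, the arcs $P_j$ do not depend on $i$;*
2. *each $E_j$, which may be a single point, starts and ends at a value $e_j$ independent of $i$, and stays within $r$ of it;*
3. *every value taken on some $E_j$ is taken on some $P_{j'}$.*

*If (H) holds and $\liminf2\epsilon_n>r$, there are distributions on the sets $\Gamma_{N_i}(L)$ under which the $k$ laws of $D^+(S)$ are at mutual total variation distance $o(1)$.*

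We enclose each excursion in a *window*, and add longer stops at several levels along the common arcs. The points contributed by the windows then pass for offspring in the birth processes of those stops.

Divide all values by $\sigma$, and note that $1/\sigma=O(\sqrt{\log n})$. By (4), we can fix $\eta\in(0,1/7)$ such that, for large $n$,
$$r/\sigma+u_{1-2\eta}<u_{5\eta}. \tag{8}$$
We use four time scales,
$$H=nL^{\eta-1}\ \ll\ T=nL^{-4\eta}\ \ll\ R=nL^{-2\eta}\ \ll\ 1/\kappa=nL^{-\eta}.$$
Let $U=\log n$. We write $x\lesssim y$ if $x\le U^Cy$ for a constant $C$ and all large $n$. By (H), $x\lesssim L^{-\eta}$ implies $x\to0$ for $x\geq 0$.

Let $B=\{-U\le b\le d\le U\}$, which has measure $\lesssim1$. For $\beta\in B$ and $|a|\le U/2$, (3) gives
$$\nu^0_a\lesssim1,\qquad m_a\lesssim C_a\le2\min(p,q). \tag{9}$$

### 5.1 Windows

Fix $i$ and $j$. Let $\mu$ stay at $e_j/\sigma$ for a time $T$, follow $f_i/\sigma$ along $E_j$ at phase speed $1/H$, and then stay at $e_j/\sigma$ for another time $T$. For large $n$, its duration $T_0$ is at most $3T$, its total variation is at most $U$, and its range $[a^-,a^+]$ lies in $[-U/2,U/2]$.

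Let $\Pi$ be a Poisson process with mean measure $\varphi(y-\mu(t))\,dt\,dy$. The window is the word of its values $y$, in time order.

Mark the minimum and the maximum of the window. If the leftmost marked letter was marked as a minimum, mark the maximum of the prefix before it, and conversely. Repeat until the first letter is marked, and proceed likewise on the right. The marked points form the *skeleton* $K$. Consecutive ones delimit runs, and we let $X$ be the sum of the inner diagrams of these runs.

Consider the rectangles in the $(t,y)$-plane spanned by consecutive points of $K$. They contain all the other points of $\Pi$, and changing the points inside them does not change $K$. Given $K$, the rest of $\Pi$ is therefore a Poisson process on these rectangles, with the same mean density.

**Lemma 7.** *With probability $1-o(1)$:*

- *all letters lie in an interval of length $2u_{3\eta}$ inside $[-U,U]$;*
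- *the skeleton word is that of the two constant portions alone;*
- *$|K|\le U^2$.*

*Proof.* By first moments, with probability $1-O(L^{-\eta})$ the noise is at most $u_{1-2\eta}$ in absolute value on the excursion, and at most $u_{3\eta}$ on the constant portions. Together with (8), this gives the first claim.

Since $T\bar\Phi(u_{5\eta})\gtrsim L^\eta$, each constant portion contains noise values above $u_{5\eta}$ and below $-u_{5\eta}$, with probability $1-o(1)$. By (8), no letter of the excursion is then a record from either end. All marked letters are records, which gives the second claim. The constant portions together form an i.i.d. word, with $O(\log n)$ records in expectation. Markov's inequality gives the third claim. ∎

Set $M(\beta)=\int_0^{T_0}m_{\mu(t)}(\beta)\,dt$. The next two lemmas are proved in the appendices.

**Lemma 8.** *Given $K$, the process $X$ has an intensity $\Lambda$. Averaging over $K$, it satisfies $E(\Lambda-M)^2\lesssim1+M$ on $B$. Moreover, $E\Lambda\le4T_0\,m_{a^+}$ when $(b+d)/2\ge a^+$, and $E\Lambda\le4T_0\,m_{a^-}$ when $(b+d)/2\le a^-$.*

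**Lemma 9.** *There are a set $\mathcal A\subset[a^-,a^+]$ containing $a^\pm$, with $|\mathcal A|\lesssim1$, and weights $0\le w_a\le T_0$, such that*
$$\Big|M-\sum_{a\in\mathcal A}w_am_a\Big|\le1\quad\text{on }B.$$
*For each $a'\in[a^-,a^+]$, some $a\in\mathcal A$ satisfies $m_a\ge m_{a'}/2$ on $B$.*

From now on, $\mathcal A$ denotes the union of these sets over all $i$ and $j$. The weights of each window are extended by zero.

### 5.2 Hiding a window in the stops

Take an independent stop at each level $a\in\mathcal A$. A stop misses a set of Gaussian mass $x$ with probability $\kappa/(\kappa+x)$. So, with probability at least $1-2/U$, all the stops satisfy
$$p_0,\,q_0\le\kappa U|\mathcal A|. \tag{10}$$
Condition on the stops with the interiors of their cores deleted, and assume (10). Let $Y_a$ and $\chi_a$ be as in Proposition 5.

**Proposition 10.** *The laws of $(K,\ X+\sum_aY_a)$ and $(K,\ \sum_aY_a)$ are at total variation distance $o(1)$, uniformly under (10).*

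*Proof.* We condition on $\{|K|\le U^2\}$. This changes the laws by $o(1)$ and multiplies the bounds of Lemma 8 by at most two. Below, $\|\cdot\|$ is the $L^2$ norm of a random variable.

*Step 1: locating the points.* Let $\Omega_a=\{\beta\in B:Rm_a(\beta)\ge1\}$ and $\Omega=\bigcup_a\Omega_a$. We show that $X\subset\Omega$ with probability $1-o(1)$. By Lemma 7, it suffices to consider $\beta\in B$ with $v=(d-b)/2\le u_{3\eta}$.

Suppose that the midpoint $a'$ of $\beta$ lies in $[a^-,a^+]$. At this level $p=q=\bar\Phi(v)\le\frac32\varphi(v)$, so $m_{a'}(\beta)\ge\varphi(v)/6$. Thus $Rm_{a'}(\beta)\ge L^\eta/16$, and $\beta\in\Omega$ by Lemma 9.

For any other $\beta\in B\setminus\Omega$, Lemma 8 gives $E\Lambda(\beta)\le8T_0/R$. The expected number of such points is $\lesssim L^{-2\eta}$.

*Step 2: assigning the points to stops.* Set $g_a=(1+w_am_a)\mathbf 1_{\Omega_a}$ and $g=\sum_ag_a$. Put $\pi_a=g_a/g$ on $\Omega$, and $\pi_a=0$ elsewhere. Independently give each point $\beta\in X\cap\Omega$ the label $a$ with probability $\pi_a(\beta)$, and let $X_a$ collect the points labelled $a$. Given $K$, the labelled process has intensity $\pi_a\Lambda$. We claim that
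$$\|\pi_a\Lambda-w_am_a\|^2\lesssim Rm_a\quad\text{on }B. \tag{11}$$

Outside $\Omega_a$, this holds because $w_am_a\le Rm_a<1$. The same inequality and Lemma 9 give $|g-M|\lesssim1$. On $\Omega$ we have $g\ge1$, so Lemma 8 yields $\|\Lambda-g\|^2\lesssim g$. Therefore, on $\Omega_a$,
$$\|\pi_a\Lambda-g_a\|^2\lesssim\pi_a^2g\le g_a\le2Rm_a .$$
Since $(g_a-w_am_a)^2=1\le Rm_a$ there, (11) follows. It also implies $E\pi_a\Lambda\lesssim Rm_a$.

*Step 3: counting ancestors.* Apply (5) to $X_a$ on $A=\beta^\uparrow\cap B$. Conditional expectation contracts $L^2$, so (11), the Cauchy–Schwarz inequality and (7) give
$$\Big\|X_a(\beta^\uparrow)-w_a\int_Am_a\Big\|\lesssim\Big(\int_ARm_a\Big)^{1/2}+\int_A\sqrt{Rm_a}\lesssim\sqrt{RC_a(\beta)} .$$
The mass of $m_a$ on $\beta^\uparrow\setminus B$ is at most $\min(2\bar\Phi(U/2),\,C_a)$. Multiplied by $w_a$, it is at most $\min(1,RC_a)$. By (7),
$$\|2X_a(\beta^\uparrow)-w_aC_a(\beta)\|^2\lesssim RC_a(\beta). \tag{12}$$

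*Step 4: comparing the intensities.* Let $\Omega_a^\downarrow$ consist of the $\beta$ contained, as intervals, in a member of $\Omega_a$. By (9), we have $\min(p,q)\gtrsim1/R=\kappa L^\eta$ on this set. With (10), this shows that $b_0<b\le d<d_0$ and $\nu_a^\kappa\ge\nu_a^0/4$ there. Proposition 5 then gives, on $\Omega_a^\downarrow$,
$$E\frac1{\chi_a(\beta)}\le\frac{1-\varrho}{\varrho}\log\frac1{1-\varrho}\lesssim\frac{\kappa}{C_a(\beta)} . \tag{13}$$

Given $K$, the labelled process $Z=(X_a+Y_a)_a$ has intensity $\pi_a\Lambda+\chi_a\nu_a^\kappa$ within the range of each core. The conditional intensity of $Y=(Y_a)_a$, evaluated along $Z$, is $(\chi_a+2X_a(\beta^\uparrow))\nu_a^\kappa$. The terms involving $Y$ cancel, and the difference is
$$\begin{aligned}\Delta_a&=\pi_a\Lambda-2X_a(\beta^\uparrow)\nu_a^\kappa\\
&=(\pi_a\Lambda-w_am_a)+\big(w_aC_a-2X_a(\beta^\uparrow)\big)\nu_a^\kappa+w_aC_a(\nu_a^0-\nu_a^\kappa).\end{aligned}$$
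It is independent of $Y$ and vanishes outside $\Omega_a^\downarrow$.

The last term is at most $w_am_a\min(1,2\kappa/(p+q))$, which is $\lesssim\min(Rm_a,1)$ by (9). Together with (9), (11) and (12), this gives $\|\Delta_a\|^2\lesssim Rm_a$. By (6) and (13), the divergence given $K$, averaged over $K$, is at most
$$\sum_a\int_{\Omega_a^\downarrow}\frac{\|\Delta_a\|^2}{\nu_a^\kappa}\,E\frac1{\chi_a}
\lesssim\sum_a\int_B\frac{Rm_a\,\kappa}{\nu_a^0\,C_a}\lesssim R\kappa=L^{-\eta}.$$
We conclude by Pinsker's inequality and Step 1, after forgetting the labels. ∎

### 5.3 Proofs of the lower bounds

*Proof of Theorem 6.* For each $i$, we construct a non-decreasing list of phases.

- On the arcs $P_j$, take corresponding grids for all $i$, containing the endpoints and with mesh at most $L/n$. A common refinement has $O(n/L)$ points.
- For each $a\in\mathcal A$, choose a point of a common arc with value $\sigma a$. Repeat this phase a geometric number of times, so that it produces a stop.
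- On each $E_j$, use the phases at the Poisson times of its window.

With probability $1-o(1)$, the list has $o(n)$ entries, and no window contains a time interval of length $L^\eta$ without a Poisson point. Consecutive phases then differ by at most $L^\eta/H=L/n$. Pad the list to length $n$ by repeating the phase $0$ at its start, set $\gamma(1)=N_i$, and interpolate linearly. On the exceptional event, take $\gamma$ linear.

To make $\gamma$ strictly increasing, replace it by $(1-\zeta)\gamma(t)+\zeta N_it$. For $\zeta$ small enough, this changes the law of $S$ by $o(1)$ in total variation.

Let $V$ be the unpadded word, after deleting the interiors of the cores and the unmarked letters of the windows. Let $\Sigma$ be the sum of the $Y_a$ and of the diagrams $X$ of the $\ell$ windows. By Lemma 3(i),
$$D^+(S)=D^+(\text{padding}\cdot V)+\Sigma .$$
The measure $\Sigma$ lists all deleted letters, so $(V,\Sigma)$ determines the length of the padding. Hence $D^+(S)$ is obtained from $(V,\Sigma)$ by a randomisation which does not depend on $i$.

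The windows are independent. Applying Proposition 10 to each in turn, we may replace $(V,\Sigma)$ by $(V,\sum_aY_a)$ at a cost $o(1)$. By Lemma 7, the law of this pair is within $o(1)$ of a law which does not depend on $i$. ∎

*Proof of the lower bounds in Theorem 1.* If Theorem 6 applies with distinct $N_i$, the $k$ probabilities of success sum to at most $1+o(1)$. It remains to exhibit the functions.

For (c), take $f_i=f$ and $N_i=i$. Choose $x_0\in[0,1]$ with $f(x_0)=(\max f+\min f)/2$, and let $E_1=[x_0,x_0+i-1]$. Theorem 6 applies with $r=(\max f-\min f)/2$.

For (b), we may assume $\delta=2$ by scaling. Consider the piecewise linear loop through the equally spaced values
$$0,\quad 10k+10,\quad 10k,\ 10k+5,\quad\dots,\quad 20,\ 25,\quad 10,\ 15,\quad 0 .$$
Its diagram consists of $(0,10k+10)$ and the points $(10j,10j+5)$ for $1\le j\le k$.

Let one period of $f_i$ consist of $2^i$ such loops, with the peak $10i+5$ raised by $1$ in the first loop and lowered by $1$ in the others. The point $(10i,10i+6)$ has multiplicity one and the separation is $2$, so $f_i\in\mathcal F_2$.

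With $N_i=2^{k-i}$, every signal has $2^k$ loops. At each small peak, the heights of the $k$ signals take two values, which differ by $1$. Let the corresponding arc $E_j$ be the part of the peak at or above the lower value. Theorem 6 applies with $r=1=\delta/2$. ∎

**Remark.** The functions $t\mapsto f_i(N_it)$ are within $\delta/2$ of each other in the uniform norm. With the clustering argument of Section 3, this shows that $\delta/4$ is also the sharp replacement for $\delta/6$ under bounded noise. For counting periods on $\mathcal F_\delta$ from the diagram, under (H), white noise thus has the same threshold as adversarial noise of amplitude $\epsilon_n$.

## 6 Estimation of $N$ at bounded speed

*Proof of Theorem 2.* Suppose that $\sigma=o(\sqrt{\log n})$. Choose $L'\to\infty$ so slowly that the corresponding $\epsilon_n$ tends to zero and $L'\le n/\log^4n$. Since $\Gamma_N(L)\subset\Gamma_N(L')$, Section 3 gives a consistent estimator.

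Conversely, suppose that $\sigma\ge c_0\sqrt{\log n}$ along a subsequence. Let $f_1(x)=2\delta\sin2\pi x$. Let $f_2(x)$ equal $-2\delta\sin4\pi x$ on $[0,\frac12]$ and $2\delta\sin4\pi x$ on $[\frac12,1]$. Then $D(f_2)$ consists of $(-2\delta,2\delta)$, $(-2\delta,0)$ and $(0,2\delta)$, so both functions belong to $\mathcal F_\delta$.

Put $j=\lfloor n/4\rfloor$ and $v=(f_1(i/j))_{0<i<j}$, and let $\bar v$ be the reverse of $v$. Put $h=n-2(j-1)$ and draw $s$ uniformly from $\{1,\dots,h-1\}$. Consider the mean sequences
$$0^s\,v\,0^{h-s}\,v\qquad\text{and}\qquad 0^s\,\bar v\,0^{h-s}\,v .$$
Up to an arbitrarily small perturbation, they come from $f_1$ with $N=2$ and from $f_2$ with $N=1$, at speed at most $5$.

Let $\mathcal E$ be the event that the two largest samples lie one in each displayed block of zeros. On $\mathcal E$, reverse the samples strictly between these two, together with their means. This is a density-preserving bijection between the pairs $(s,S)$ of the two models which lie in $\mathcal E$.

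It also preserves the diagram. If both selected samples are high for $\beta$, the reversal preserves the number of crossings. Otherwise, at most one letter is high, and that number does not depend on the order. So the two laws of $D^+(S)$ are at total variation distance at most $1-P(\mathcal E)$.

A sample of mean zero exceeds $\sigma z(n)$ with probability $1/n$. By (3), every sample does so with probability at most $\bar\Phi(z(n)-2\delta/\sigma)=O(1/n)$. Therefore, with probability bounded below, $s\in[h/3,2h/3]$, each block of zeros has exactly one exceedance, and there are no others. Thus $P(\mathcal E)$ is bounded below, and no estimator is consistent. ∎

## 7 Conclusion and perspectives

Under (H), a shift of the diagram turns the clustering estimator of Bonis et al. into one which attains the exact white-noise threshold on $\mathcal F_\delta$, among all functions of the raw diagram.

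The information is lost when the diagram is computed. Averaging first over the blocks of Section 3 leaves a uniform noise of order $\sigma\sqrt{L/n}\,\log L$. The ordered samples therefore allow any $\sigma=o(\sqrt{n/L}/\log L)$, which is polynomially larger than $\sigma^*$ when $L\le n^\alpha$ with $\alpha<1$. By Theorem 1, no processing of the diagram can replace this step.

Two questions remain open. We have not determined the threshold when $L\to\infty$ but stays below a power of $\log n$. Our lower bounds also rely on stops, and a positive lower bound on the speed may raise the threshold.

## Appendix A. Proof of Lemma 8

We use the Mecke formula and the Poincaré inequality for a Poisson process (Last and Penrose, 2018, Chapters 4 and 18). The latter states that $\operatorname{Var}F\le\int E(F(\Pi+\delta_x)-F(\Pi))^2$, the integral being taken against the mean measure.

*The intensity.* Identify a crossing $G$ of $\beta$ with its time interval. If $b<d$, set
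$$F_G=\iint\varphi(d-\mu(t))\,\varphi(b-\mu(t'))\,dt\,dt',$$
over the pairs $t,t'\in G$ with $t$ nearer to the low end. If $b=d$, set $F_G=\int_G\varphi(d-\mu(t))\,dt$.

Let $\Lambda_0=\sum_GF_G$, and let $\Lambda$ be the same sum restricted to crossings with no point of $K$ in their interior. Such a crossing lies in a single run, and $G\times[b,d]$ lies in the corresponding rectangle. By Lemma 3(ii), $\Lambda(\beta)$ integrates over all the ways of adding points to the rectangles which form the point $\beta$ of $X$. By Lemma 3(iii), adding them preserves $X_{>d}$. The Mecke formula shows that $\Lambda$ is an intensity of $X$ given $K$.

*The mean.* Evaluate $p$ and $q$ at the level $\mu(t)$, and change time by $ds=(p+q)\,dt$. The letters outside $[b,d]$ become a unit-rate Poisson process on an interval of length at most $T_0$. Define
$$\xi=\frac p{p+q},\qquad\xi'=\frac q{p+q},\qquad\alpha=\frac{\varphi(b-\mu)}{p+q},\qquad\alpha'=\frac{\varphi(d-\mu)}{p+q},$$
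as functions of $s$, extended by zero. For $b<d$, the upward crossings contribute to $E\Lambda_0$ the amount
$$\int_{s_1<s_2<s_3<s_4}\xi(s_1)\,\alpha'(s_2)\,\alpha(s_3)\,\xi'(s_4)\,e^{-(s_4-s_1)}\,ds . \tag{14}$$
For downward crossings, the order is reversed. For $b=d$, the variable $s_3$ and the factor $\alpha$ are omitted.

By (3), for $\beta\in B$, the four functions and their derivatives in $\mu$ are $\lesssim1$ in absolute value. Their total variations are therefore $\lesssim1$. Any $\psi$ satisfies $\int|\psi(s+h)-\psi(s)|\,ds\le|h|\operatorname{TV}(\psi)$, so replacing the arguments of the four functions in (14) by $s_1$ costs $\lesssim1$. The resulting integral is $M/2$. Hence
$$|E\Lambda_0-M|\lesssim1 .$$

*The variance.* Let $G$ range over the gaps of the unit-rate process, with length $|G|$, and set $F_G=0$ if $G$ is not a crossing. Adding a point removes at most one gap and creates at most two. The Poincaré inequality and the Mecke formula give
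$$\operatorname{Var}\Lambda_0\le3\,E\sum_G(|G|+2)F_G^2 .$$
We have $F_G\lesssim(1+|G|)^2$, and the expected number of gaps longer than $x$ is at most $ne^{-x}$. Gaps with $|G|\le U^2$ thus contribute $\lesssim E\Lambda_0$, and the others contribute $o(1)$.

Finally, $0\le\Lambda_0-\Lambda\lesssim|K|(1+\max_G|G|)^2$. We bound the moments of both factors.

For the second factor, the gap estimate gives $E(1+\max_G|G|)^8\lesssim1$.

For the first, $|K|$ is at most the number of upper and lower records from either end. Since $\operatorname{TV}(\mu)\le U$, we can cut $[0,T_0]$ into $\lesssim1$ intervals on which $\mu$ varies by at most $1/U$. On each interval, the mean density of the points with $|y|\le U$ is within a constant factor of a function of $y$ alone. Given the points already met, each new record among them therefore halves the remaining tail mass with probability bounded below. After $U^2$ halvings, the expected number of points in that tail is $O(n2^{-U^2})$. The expected number of points with $|y|>U$ is at most $2n\bar\Phi(U/2)$. Both quantities are smaller than every power of $1/n$, so $E|K|^4\lesssim1$.

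Thus $E(\Lambda_0-\Lambda)^2\lesssim1$, and $E(\Lambda-M)^2\lesssim1+M$.

*The last claim.* Suppose that $(b+d)/2\ge a^+$, and now evaluate $p$ and $q$ at $a^+$, so that $p\ge q$. By monotonicity in the level, and because $\varphi/\Phi$ is decreasing,
$$\xi\le1,\qquad\xi'\le\frac q{p+q},\qquad\alpha\le\frac{\varphi(b-a^+)}p,\qquad\int\alpha'\,ds\le T_0\,\varphi(d-a^+).$$
Inserting these bounds in (14) gives
$$E\Lambda\le E\Lambda_0\le T_0\,m_{a^+}\Big(\frac{p+q}p\Big)^2\le4T_0\,m_{a^+}.$$
On the diagonal, the same computation gives $T_0m_{a^+}/p\le2T_0m_{a^+}$. The case of $a^-$ is symmetric. ∎

## Appendix B. Proof of Lemma 9

Let $x$ be real with $|x|\le2U$, and let $\zeta$ be complex with $|\zeta|\le U^{-2}$. Then $\varphi(x+\zeta)=(1+O(1/U))\varphi(x)$. By (3), the same estimate holds for $\Phi$ and $\bar\Phi$. So, for $\beta\in B$ and $|a|\le U/2$, the function $\zeta\mapsto m_{a+\zeta}(\beta)$ is holomorphic on this disc and satisfies
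$$m_{a+\zeta}(\beta)=(1+O(1/U))\,m_a(\beta). \tag{15}$$

Cut $[a^-,a^+]$ into $O(U^3)$ cells of length at most $U^{-2}/4$, and let $j=\lceil U^2\rceil$. By (9), (15) and Cauchy's estimates, on each cell the function $a\mapsto m_a(\beta)$ differs from a polynomial of degree $j$ by $\lesssim2^{-j}$.

Consider the occupation measure of $\mu$, which has total mass $T_0$. By Carathéodory's theorem, its restriction to a cell has the same moments of orders $0,\dots,j$ as a non-negative measure with at most $j+1$ atoms in the closed cell. Take these atoms and their masses as levels and weights. The total error is $\lesssim n2^{-j}$, hence at most $1$ for large $n$.

Finally, add the endpoints of the cells, with weight zero. There are $O(U^5)$ levels in all, and the last claim follows from (15). ∎
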